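# PatchGT with $k$ Spectral Patches Has Weisfeiler–Leman Dimension $\Theta(k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Patch Graph Transformer (PatchGT) of Gao et al. runs $k$-means on Laplacian eigenvectors and uses the resulting clusters as tokens. It is known to distinguish some graphs that the 1-WL algorithm cannot. We show that no fixed level of the Weisfeiler–Leman hierarchy bounds it. For every $r$ and every eigenvalue threshold in $(0,1]$, PatchGT distinguishes two connected, featureless graphs of bounded degree with $O(r)$ nodes that $r$-WL cannot distinguish. The graphs can be arbitrarily well clustered, and each has a unique optimal segmentation, so the separation does not depend on node order or tie-breaking. The separation also holds for approximate $k$-means solvers, including $k$-means++ with an exponentially small failure probability. Conversely, $k$-WL bounds PatchGT on connected graphs with at most $k$ patches. The level needed to bound the model is therefore $\Theta(k)$.

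## 1 Introduction

Message-passing graph neural networks (GNNs) distinguish no more graphs than the 1-WL algorithm does [1, 2]. One way around this limit is to segment the graph with an algorithm outside the network and pool over the segments. PatchGT [3] does so with spectral clustering. Its main expressiveness result [3, Theorem 3] says that the model retains the power of 1-WL and also separates some 1-WL-equivalent graphs. The second claim is proved with two small examples.

This leaves open how far above 1-WL the model lies. There are two reasons to expect that it lies only slightly above. First, $k$-means sees only a spectral projection matrix, and the standard networks built from such matrices are bounded by 2-WL [4]. Second, spectral clustering approximately recovers the clusters of a well-clustered graph [5], which seems to leave little room for further information.

We show that this expectation fails. The extra information is carried by the few nodes that lie between two clusters. In deciding where to put them, $k$-means can be made to solve a system of parity equations. Our contributions are the following.

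- We raise the separation in [3, Theorem 3] from 1-WL to $\Omega(n)$-WL on $n$-node graphs, without changing the model (Theorem 1). The order $n$ is optimal.
- We show that exact optimization is unnecessary. One network separates the same two graphs under all nearest-center segmentations whose cost is below a fixed fraction of the trivial cost (Theorem 2).
- We prove that $k$-WL bounds PatchGT with $k$ patches (Theorem 3). This matches our lower bound up to an absolute constant factor.

## 2 Related Work

Bianchi and Lachi [6] give conditions under which pooling preserves the power of message passing, and Lachi et al. [7] give conditions under which it increases that power. Sbicego et al. [8] obtain further strict gains by processing the pooled subgraphs. Hevapathige and Wang [9] bound their partition-based networks by the stronger of 2-WL and the partitioning scheme itself. He et al. [10] report experiments in which a patch-based model separates strongly regular graphs. We know of no earlier result that determines the level of spectral $k$-means patches in the hierarchy.

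Spectral invariant GNNs lie below 2-WL [4, 11]. Hordan et al. [12] go beyond every fixed level by canonicalizing eigenvectors, and their hard instances are multigraphs with simple spectrum. In PatchGT the network receives only a partition and never sees an eigenvector. Random node features also escape the hierarchy [13]. Theorem 2 uses a related symmetry-breaking effect, whereas Theorem 1 involves no random or arbitrary choice.

Our construction starts from the gadgets of Cai, Fürer and Immerman [14] and the multipedes of Gurevich and Shelah [15], built on random parity equations as in [16, 17, 18]. The proof of WL-equivalence is the standard one from this line of work and uses the expansion argument of [19]. Representing an edge by a sum of two basis vectors is familiar from hardness proofs for $k$-means [20]. The upper bound combines two known ideas: fixing a spanning set of points, as is done for point clouds [21], and reading spectral data from color refinement with individualized nodes [22]. The new part of our argument is the exact solution of $k$-means on the spectral embedding of the constructed graphs, together with its robust version.

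## 3 Patch Graph Transformer

### 3.1 Background

Graphs are finite, simple and undirected, with at least two nodes. We number the WL hierarchy as in [14]. Thus 1-WL is color refinement, and our 2-WL is called 2-FWL or 3-WL in much of the learning literature.

Two graphs are $r$-WL-equivalent exactly when Duplicator wins the bijective game with $r+1$ pairs of pebbles [14, 23]. In each round, Spoiler lifts a pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism.

### 3.2 Model design

**Forming patches.** Let $\mathbf L=I-D^{-1/2}AD^{-1/2}$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$. Given a threshold $\gamma\ge0$, let $k$ be the number of eigenvalues that are at most $\gamma$. Let $U\in\mathbb R^{n\times k}$ hold corresponding orthonormal eigenvectors, and let $y_v$ be its row at node $v$. The cost of $k$ centers is
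$$\operatorname{cost}(\mu_1,\dots,\mu_k)=\sum_v\min_i\|y_v-\mu_i\|^2 .$$
Placing all centers at the origin has cost $k$.

A partition into $k$ patches is *optimal* if it minimizes the total squared distance from the rows to their patch centroids. Its centroids then minimize the cost above, and every node belongs to a nearest centroid.

A partition is *$\delta$-admissible* if it assigns every node to a nearest one of $k$ centers whose cost is at most $\delta k$. Ties may be broken arbitrarily, provided that equal rows stay together. Empty patches are discarded.

**Computing the graph representation.** We use the variant in [3, Theorem 3]. GIN layers [1] compute node vectors, which are summed within each patch. Further GIN layers run on the patch graph, in which two patches are adjacent if an edge joins them. An attention readout, multiplied by the number of patches, gives the output $g(G,\mathcal P)$ for the partition $\mathcal P$. With a zero query, this readout can compute the sum of the patch vectors [3, Appendix A.4]. By *a PatchGT* we mean a choice of layer sizes and weights.

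## 4 Theoretical Analysis

This section states the results and explains the main ideas. The proofs are in the appendix.

### 4.1 Expressiveness beyond every WL level

**Theorem 1.** *There are absolute constants $C,\delta>0$ with the following property. Let $\varepsilon\in(0,1]$, let $r\ge1$ be an integer, and put $s=\lceil C/\varepsilon\rceil$. There are an integer $k\in[r,Cr]$ and connected featureless graphs $G_1,G_2$, with at most $sk$ nodes and maximum degree less than $2s$, such that:*

1. *$G_1$ and $G_2$ are $r$-WL-equivalent.*
2. *Both graphs satisfy $\lambda_k\le\varepsilon$ and $\lambda_{k+1}>1$. Every $\gamma\in[\varepsilon,1]$ therefore gives $k$ patches. The minimum $k$-means cost is at most $\varepsilon k$.*
3. *Each $G_i$ has exactly one optimal partition $\mathcal P_i$, and its patches are cliques. No patch of $\mathcal P_1$ has size $s-2$, while at least $\delta k$ patches of $\mathcal P_2$ do.*

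*Moreover, a PatchGT whose size and weights depend only on $\varepsilon$ satisfies $g(G_1,\mathcal P_1)=0$ and $g(G_2,\mathcal P_2)\ge\delta k$.*

For fixed $\varepsilon$, the graphs have $n=O(r)$ nodes. Since $n$-WL distinguishes all non-isomorphic $n$-node graphs, this order is optimal. With $\varepsilon=0.1$, one pair of graphs works for all the thresholds in the hyper-parameter search of [3].

Each graph is a union of $k$ cliques of size $s$, any two of which share at most one node. Optimal $k$-means gives each clique a patch and must then assign every shared node to one of its two cliques. We expand the rescaled cost of these assignments in powers of $1/s$. The constant term does not depend on them. The term of order $1/s$ forces them to encode a Boolean vector. The term of order $1/s^2$ counts the parity equations that this vector violates.

### 4.2 Approximate segmentation

Implementations of $k$-means rarely return an optimum, and their output can depend on the node order. The next theorem shows that the separation survives both effects.

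**Theorem 2.** *The constants and graphs in Theorem 1 can be chosen so that the following also hold for every $\gamma\in[\varepsilon,1]$.*

1. *There is a single PatchGT such that $g(G_1,\mathcal P)\ne g(G_2,\mathcal P')$ for all $\delta$-admissible partitions $\mathcal P$ of $G_1$ and $\mathcal P'$ of $G_2$.*
2. *On either graph, $k$-means++ seeding [24], followed by any number of Lloyd iterations, returns centers of cost at most $\delta k$ with probability at least $1-2^{-k}$.*

The two sets of possible outputs are disjoint, so one successful run identifies the graph. Since the minimum cost is at most $\varepsilon k$, part 1 covers every solver that returns $(\delta/\varepsilon)$-approximate centers. This factor can be made as large as desired.

### 4.3 A matching upper bound

**Theorem 3.** *Let $G,H$ be connected graphs, possibly with node features, each with at most $k$ eigenvalues in $[0,\gamma]$. Suppose they are $k$-WL-equivalent. Then there is a bijection $\varphi:V(G)\to V(H)$ that preserves inner products between rows of the spectral embedding and satisfies*
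$$g(G,\mathcal P)=g(H,\varphi(\mathcal P))$$
*for every PatchGT and every partition $\mathcal P$ that keeps equal rows together.*

*In particular, the two graphs have the same set of outputs over optimal partitions. They also have the same output distribution under $k$-means++ and Lloyd iterations, with ties broken by center index.*

Let $W_\gamma(k)$ be the least $r\ge1$ with the following property: any two $r$-WL-equivalent connected graphs with at most $k$ patches have the same set of outputs over optimal partitions, for every PatchGT.

**Corollary 1.** *For every $\gamma\in(0,1]$ and $k\ge1$, we have $k/C<W_\gamma(k)\le k$.*

The other half of [3, Theorem 3] says that PatchGT subsumes 1-WL. That half cannot be raised to the next level.

**Proposition 1.** *For every $\gamma\in[0,1)$, there are two connected graphs that 2-WL distinguishes and no PatchGT with threshold $\gamma$ distinguishes.*

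For $0<\gamma<1$, PatchGT is therefore incomparable with $r$-WL for every $r\ge2$.

## 5 Conclusion and Limitations

The WL level needed to bound PatchGT is linear in the number of patches, and in the worst case it is linear in the number of nodes. This already happens on well-clustered graphs of bounded degree, with exact or approximate $k$-means.

Our constants are very large, and we do not determine the best constant in Corollary 1. The results assume exact arithmetic and assert the existence of weights, which training need not find. We do not claim that optimal partitions can be found efficiently. Theorem 2 removes the need to find them, but its network grows with the graphs.

## A Appendix

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ below are absolute. In particular, they do not depend on $r$ or $s$. "For large $s$" means for $s$ above an absolute constant, which we ensure by choosing $C$ last. For a binary vector, $|\cdot|$ denotes Hamming weight.

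### A.1 A system of parity equations

Put $\Delta=360$. We call the rows of a binary matrix *equations* and its columns *variables*.

**Lemma 1.** *For every integer $R\ge1$ there is a matrix $M\in\mathbb F_2^{m\times N}$ with $R<m=O(R)$, three ones per row, $\Delta$ ones per column and a connected incidence graph, such that:*

*(a) the sum of any $f\le R$ rows has weight at least $f/2$;*

*(b) $|Mz|\ge6|z|$ for every $z\in\mathbb F_2^N$.*

*Proof.* Let $N$ be a large multiple of 3. Take $\Delta$ independent uniform permutations of the variables, cut each into consecutive triples, and use these $120N$ triples as rows.

Suppose that the sum of $f$ rows has weight less than $f/2$. Then fewer than $f/2$ variables occur exactly once in these rows, so they involve at most $u=\lfloor 7f/4\rfloor$ variables. For $f\le N/2$, the probability that such rows exist is at most
$$\binom{120N}{f}\binom Nu\Big(\frac uN\Big)^{3f}\le\Big(K_0\,(f/N)^{1/4}\Big)^f$$
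for an absolute constant $K_0$. If $\eta>0$ is a small absolute constant, the sum over $1\le f\le\eta N$ is at most $1/3$.

Next fix $z$ with support $Z$ of size $j\ge1$, and put $p=j/N$. In each of the $\Delta$ partitions into triples, repeat the following $\lceil j/6\rceil$ times: choose an element of $Z$ that is not yet covered and reveal its two partners. Fewer than $j/2$ elements are covered before each step, so the choice is possible, and there are $t\ge N/2-1$ other uncovered elements. If $t'$ of them lie in $Z$, the new triple meets $Z$ evenly with conditional probability
$$\frac{2t'(t-t')}{t(t-1)}\le q:=\min(0.6,\,5p).$$
There are $T\ge60j$ steps in total. If $|Mz|<6j$, then fewer than $T/10$ of them give an odd intersection. Since $\sum_{i\le T/10}\binom Ti\le1.39^T$ and $1.39\cdot0.6^{0.7}<1$, this has probability at most
$$(1.39\,q^{0.9})^T\le q^{T/5}\le q^{12j}.$$
We have $q^{12}\le25p^2\cdot0.6^{10}$ and $\binom Nj\le(e/p)^j$. Hence (b) fails with probability at most $\sum_{j=1}^N(j/2N)^j=o(1)$.

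Choose a sufficiently large $N=O(R)$ with $\eta N\ge R$, and an outcome satisfying (a) and (b). Both properties pass to a connected component of the incidence graph. The rows of a component sum to zero because $\Delta$ is even, so by (a) there are more than $R$ of them. ∎

Fix such an $M$ for $R=12(r+1)$. Let $b^*\in\mathbb F_2^m$ be the indicator of a maximal family of equations with pairwise disjoint variable sets. Then $|b^*|\ge m/(3\Delta)$. For every $z$,
$$Mz\text{ has at most }|z|\text{ ones in }\operatorname{supp}b^*\text{ and at least }5|z|\text{ ones outside it.}\tag{1}$$
The first bound follows from disjointness, and the second then follows from (b). In particular, the Hamming distance from $b^*$ to the image of $M$ is
$$\operatorname{dist}(b^*,\operatorname{im}M)=|b^*|\ge m/(3\Delta).\tag{2}$$

### A.2 Construction of the graphs

**Labels.** Call two equations neighbors if they share a variable. Greedily choose labels $\pi(c)\in\{1,\dots,9\Delta^2\}$ so that distinct equations at distance at most two get different labels. Then change the label of one equation $c_0$ to $0$. The labels are needed only for Theorem 2.

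**Constants.** Put $\kappa=1+\sqrt2$ and $K=(2+\kappa)(9\Delta^2+2)$. By Dirichlet's approximation theorem, there are arbitrarily large integers $d,w$ for which
$$\tau:=(2+\kappa)w-(1+\kappa)(d-1)$$
satisfies $|\tau|\le1/10$. Along such pairs, $w/d$ tends to $(1+\kappa)/(2+\kappa)<1$. Fix one pair with $w\ge1$ and
$$0.9d-1-4\Delta K\ge1,\qquad w+9\Delta^2+3<d.\tag{3}$$

**The skeleton.** For $b\in\mathbb F_2^m$, the graph $\Gamma(b)$ has four kinds of vertices.

- Each variable $x$ has two *literals* $(x,0)$ and $(x,1)$, joined by a *switch edge*.
- Each equation $c$ has four *clause vertices* $(c,\alpha)$, one for each assignment $\alpha$ to its variables with $\sum_{x\in c}\alpha_x=b_c$. The vertex $(c,\alpha)$ is adjacent to the three literals $(x,\alpha_x)$.
- Each literal has $d-2\Delta-1$ further neighbors of its own, called *satellites*.
- Each satellite has $w$ pendant *leaves*, and each clause vertex of $c$ has $w+\pi(c)$ pendant leaves.

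The degrees of the four kinds are $d$, $w+\pi(c)+3$, $w+1$ and $1$, respectively. Thus the degree $d_h$ of a vertex $h$ determines its kind and, for a clause vertex, its label. The skeleton is connected and has maximum degree $d$. Its number $k$ of vertices does not depend on $b$, and $r\le k=\Theta(m)=\Theta(r)$.

**Fibers.** Number the satellites of each literal and the leaves of each vertex. The two literals of $x$ form a *fiber* with scope $\{x\}$, as does each pair of corresponding satellites or leaves below them. The four clause vertices of $c$ form a fiber whose scope is the variable set of $c$, as does each quadruple of corresponding leaves. Every vertex can then be written as $(f,\alpha)$, where $f$ is a fiber and $\alpha$ is an assignment to its scope. If the scope is an equation, $\alpha$ satisfies it.

**The graphs.** The graph $G(b)$ has one *shared node* for each edge of $\Gamma(b)$ and $s-d_h$ *private nodes* for each vertex $h$. The private nodes of $h$ and the shared nodes of the edges at $h$ form a clique $K_h$ of size $s$. There are no other edges. We say "vertex" for the skeleton and "node" for $G(b)$.

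Set $G_1=G(0)$ and $G_2=G(b^*)$. These graphs are connected, have at most $sk$ nodes, and have maximum degree $2s-2$.

### A.3 Proof of Theorem 1

The proof consists of five lemmas.

**Lemma 2.** *$G_1$ and $G_2$ are $r$-WL-equivalent.*

*Proof.* Let $X$ be a set of at most $R/4$ variables. Consider the sets $F$ of at most $R$ rows whose sum is supported in $X$. By Lemma 1(a), each has $|F|\le2|X|\le R/2$. These sets are therefore closed under symmetric difference, and distinct ones have distinct sums. Their sums form a subspace $Y_X\subseteq\mathbb F_2^X$, on which
$$\sum_{c\in F}M_c\longmapsto\sum_{c\in F}b^*_c$$
is a well-defined linear functional. Call $\sigma\in\mathbb F_2^X$ *consistent* if $\langle\sigma,\cdot\rangle$ extends this functional.

The empty assignment is consistent, and restrictions of consistent assignments are consistent. If $X\subseteq X'$ and $|X'|\le R/4$, then $Y_{X'}\cap\mathbb F_2^X=Y_X$. Hence every consistent assignment on $X$ extends to one on $X'$. A consistent assignment satisfies each equation of $Mz=b^*$ whose variables lie in its domain.

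Group the nodes of $G(b)$ into blocks as follows.

- For each fiber $f$ and index $i$, the $i$-th private nodes of the vertices in $f$ form a block with the scope of $f$.
- The shared nodes of the edges between two distinct fibers form a block with the larger of the two scopes.
- Each switch node forms a block with empty scope.

The nodes of a block are indexed by assignments to its scope, subject to the equation if the scope is one. Equality and adjacency of two nodes depend only on their blocks and on which common variables their assignments agree on. This rule does not depend on $b$.

Duplicator maintains a consistent $\sigma$ on the union of the scopes of the pebbled nodes, such that a pebbled node with index $\alpha$ in $G_1$ is paired with the node of index $\alpha+\sigma$ in the same block of $G_2$. When a pair is lifted, she restricts $\sigma$. For each block separately, she extends $\sigma$ to the scope of that block and translates the block by the extension. This defines a bijection. She keeps the extension for the block that Spoiler chooses. At most $3(r+1)=R/4$ variables are ever involved, and the pebbles always define a partial isomorphism. ∎

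Let $L_\Gamma$ be the combinatorial Laplacian of the skeleton, and put
$$Q=\Big(I-\frac{L_\Gamma}{2s}\Big)^{-1},\qquad\|p\|_Q^2=p^\top Qp .$$
Since $0\preceq L_\Gamma\preceq2dI$, we have
$$Q\succeq I,\qquad Q=I+\frac{L_\Gamma}{2s}+O(s^{-2})\quad\text{in operator norm.}\tag{4}$$

**Lemma 3.** *The normalized Laplacian of $G(b)$ has $k$ eigenvalues in $[0,d/(s-1)]$, and all others equal $s/(s-1)$. After scaling by $\sqrt s$, the embedding given by the first $k$ eigenvectors is isometric to the following points of $(\mathbb R^k,\|\cdot\|_Q)$:*
$$p_v=e_h\ \text{ if $v$ is a private node of $h$},\qquad p_v=\frac{e_h+e_j}{\sqrt2}\ \text{ if $v$ is the shared node of the edge $hj$}.$$

*Proof.* Let $B$ be the node–clique incidence matrix, and let $T$ be the diagonal matrix of its row sums. Two nodes lie in at most one common clique $K_h$, so $A=BB^\top-T$ and $D=(s-1)T$. The matrix $\Phi=T^{-1/2}B$ has rows $p_v$, and
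$$\mathbf L=\frac{sI-\Phi\Phi^\top}{s-1},\qquad\Phi^\top\Phi=sI-\tfrac12L_\Gamma=sQ^{-1}.$$
This gives the eigenvalues. Up to an orthogonal transformation, $U=\Phi(\Phi^\top\Phi)^{-1/2}=s^{-1/2}\Phi Q^{1/2}$. ∎

From now on, distances are measured in $\|\cdot\|_Q$, and *scaled cost* means $s$ times the original cost. Put $a=1-1/\sqrt2$. For an edge $hj$, the vector from $e_h$ to the shared node is
$$\xi_{hj}=-a\,e_h+e_j/\sqrt2 .$$
Its squared Euclidean length is $2-\sqrt2$, so $\|\xi_{hj}\|_Q\le0.77$ for large $s$. The centers $e_h$ thus have scaled cost at most $dk$. Together with Lemma 3, this proves part 2 of the theorem once $C\ge d+1$.

Given any $k$ centers, call $h$ *served* if some center is within $0.1$ of $e_h$. In that case fix a center $\mu_h$ nearest to $e_h$. The centers $\mu_h$ are distinct, since the points $e_h$ are at least $\sqrt2$ apart. Call the remaining centers *spare*. If $u$ vertices are unserved, then exactly $u$ centers are spare. We use three facts.

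- **(F1)** The private nodes of unserved vertices contribute at least $u(s-d)/100$ to the scaled cost.
- **(F2)** The shared node of $hj$ is within $0.87$ of $\mu_h$ if $h$ is served. It is at distance more than $1.3$ from $\mu_i$ for every served $i\notin\{h,j\}$.
- **(F3)** Any point $\mu$ is within $0.87$ of at most $5d$ shared nodes.

The first two follow from the definitions and the triangle inequality. For (F3), we use Euclidean norms and inner products. If a shared node $v$ is that close to $\mu$, then $Q\succeq I$ gives $1-2\langle p_v,\mu\rangle+\|\mu\|^2\le0.8$. Hence $\mu\ne0$ and $\langle p_v,\mu\rangle^2\ge0.2\|\mu\|^2$. On the other hand, $\sum_{v\text{ shared}}\langle p_v,\mu\rangle^2\le d\|\mu\|^2$, since the skeleton has maximum degree $d$.

An *orientation* gives each skeleton edge to one of its ends. It defines a partition whose patch $C_h\subseteq K_h$ consists of the private nodes of $h$ and the shared nodes of the edges given to $h$.

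**Lemma 4.** *For large $s$, every optimal partition comes from an orientation.*

*Proof.* Take its centroids as centers, and suppose that $u>0$. Move the spare centers to the $u$ unserved points $e_h$. By (F1), the private nodes of those vertices save at least $u(s-d)/100$. Other private nodes lose nothing.

After the move, every shared node is within $0.87$ of a center. It can therefore lose only if it was within $0.87$ of a spare center before the move. By (F3) there are at most $5du$ such nodes, and each loses less than 1. For $s>501d$ the cost has decreased, a contradiction.

So all vertices are served. The unique center nearest to $e_h$ is $\mu_h$, and (F2) places each shared node with one of its ends. ∎

Let $J_h$ be the set of neighbors $j$ for which $hj$ is given to $h$, and let $\ell_h=|J_h|$. The scaled cost of $C_h$ is exactly
$$\sum_{j\in J_h}\|\xi_{hj}\|_Q^2-\frac{\big\|\sum_{j\in J_h}\xi_{hj}\big\|_Q^2}{s-d_h+\ell_h}.\tag{5}$$

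For $z\in\mathbb F_2^N$, let $o(z)$ be the orientation in which leaves receive no edges, each literal $(x,z_x)$ receives all its edges, and each literal $(x,1+z_x)$ receives none. These conditions determine every edge.

**Lemma 5.** *For large $s$, every optimal orientation is of the form $o(z)$.*

*Proof.* Direct calculation gives
$$\xi_{hj}^\top L_\Gamma\xi_{hj}=\frac{d_h+d_j}2+\sqrt2\,a-(\sqrt2-1)d_h,\qquad\Big\|\sum_{j\in J_h}\xi_{hj}\Big\|^2=a^2\ell_h^2+\frac{\ell_h}2 .$$
Also, $\sqrt2-1=2a^2\kappa$, and $\sum_h\ell_h$ is the number of edges. By (4) and (5), the total scaled cost is
$$\text{const}-\frac{a^2}{s}\,\Psi+\sum_h\operatorname{err}_h(J_h),\qquad\Psi=\sum_h(\ell_h^2+\kappa d_h\ell_h).$$
Here the constant does not depend on the orientation, and each error term is $O(s^{-2})$ and depends only on $J_h$. For large $s$, any change of $O(1)$ edges that increases $\Psi$ by at least 1 therefore lowers the cost.

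Moving an edge from a leaf to its neighbor $h$ increases $\Psi$ by at least $\kappa(d_h-1)>1$. So leaves receive no edges in an optimal orientation.

Now fix a variable $x$, and vary only the $2d-1$ edges at its literals. Suppose that the two literals receive $\ell_0$ and $\ell_1$ of them. An edge given to a satellite increases that satellite's term in $\Psi$ by
$$\theta=2w+1+\kappa(w+1)=(1+\kappa)d+\tau .$$
Each of the $4\Delta$ clause vertices involved meets exactly one of the varying edges. Receiving it increases the term of that vertex by an amount in $[\theta,\theta+K]$. The satellites and clause vertices together receive $2d-1-\ell_0-\ell_1$ of the varying edges. Hence
$$\Psi=\text{const}-\ell_0(d-\ell_0)-\ell_1(d-\ell_1)-\tau(\ell_0+\ell_1)+E,\qquad0\le E\le4\Delta K .$$

The switch edge rules out $(\ell_0,\ell_1)=(0,0)$ and $(d,d)$. If $\{\ell_0,\ell_1\}\ne\{0,d\}$, one of the two products is therefore at least $d-1$. Changing to $(d,0)$ then increases $\Psi$ by at least $d-1-d/10-4\Delta K$, which is at least 1 by (3). Thus $\{\ell_0,\ell_1\}=\{0,d\}$ for every variable. ∎

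It remains to compare the orientations $o(z)$. Two of them can differ on $\Theta(k)$ edges while $s$ stays fixed, so we need an exact formula.

**Lemma 6.** *The scaled cost of $o(z)$ in $G(b)$ equals*
$$\mathrm{const}+\sum_{c:\,(Mz)_c\ne b_c}\omega_c ,$$
*where the constant and the numbers $\omega_c=6a^2s^{-2}+O(s^{-3})$ do not depend on $z$.*

*Proof.* For a fiber $f$ and a variable $x$ in its scope, let $\chi_{f,x}\in\mathbb R^k$ take the value $(-1)^{\alpha_x}$ at $(f,\alpha)$ and vanish outside $f$. Let $S_0$ be the span of the fiber indicators $\mathbf 1_f$. For each variable $x$, let $S_x$ be the span of the vectors $\chi_{f,x}$.

Among the four solutions of an equation, any two of its variables take each pair of values once. Hence the spaces $S_0$ and $S_x$ are mutually orthogonal, and
$$e_{(f,\alpha)}=\frac1{|f|}\Big(\mathbf 1_f+\sum_{x\in\operatorname{scope}f}(-1)^{\alpha_x}\chi_{f,x}\Big).\tag{6}$$

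Each of these spaces is invariant under $L_\Gamma$. Indeed, degrees are constant on fibers, and the adjacency matrix maps $\mathbf 1_f$ into $S_0$. It maps $\chi_{f,x}$ to a multiple of $\chi_{f',x}$ on each fiber $f'$ whose scope contains $x$. The only remaining case is a clause fiber $f$ and the literal fiber of another of its variables, where the two contributions at each literal cancel. The spaces are therefore invariant under $Q$ as well. It follows that *negating the $S_x$-component of a vector preserves its $Q$-norm*.

By (6), the $Q$-norm of a fixed linear combination of vectors $e_{(f,\alpha|_{\operatorname{scope}f})}$ does not depend on the common assignment $\alpha$. This has two consequences. First, $\|\xi_{hj}\|_Q$ depends only on the fibers of $h$ and $j$. (For a switch edge, negating the $S_x$-component exchanges $\xi_{hj}$ and $\xi_{jh}$.) Second, suppose that $(c,\alpha)$ receives its leaf edges and the literal edges specified by $t\in\{0,1\}^3$. Then its cost (5) is a number $\psi_c(t)$ that does not depend on $\alpha$.

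Next let $h$ be a literal or satellite of $x$, under the orientation $o(z)$. The vector $\sum_{j\in J_h}\xi_{hj}$ is supported on fibers whose scope contains $x$, and its value at $(f,\alpha)$ depends only on $f$ and $\alpha_x$. It thus lies in $S_0\oplus S_x$. Flipping $z_x$ and replacing $h$ by the other vertex of its fiber negates the $S_x$-component and preserves $\ell_h$. The total cost of the literal and satellite patches is therefore independent of $z$. Leaf patches have cost zero.

Under $o(z)$, the vertex $(c,\alpha)$ has $t=\alpha+z|_c$. As $\alpha$ varies, $t$ runs through the four even vectors if $(Mz)_c=b_c$, and through the four odd vectors otherwise. This proves the formula with
$$\omega_c=\sum_{|t|\text{ odd}}\psi_c(t)-\sum_{|t|\text{ even}}\psi_c(t).$$
This number is the coefficient of $t_1t_2t_3$ in the multilinear expansion of $\psi_c$.

By (5), $\psi_c(t)$ is an affine function of $t$ minus $q(t)/(s-3+|t|)$, where $q$ is a multilinear quadratic with coefficients $O(1)$. The coefficient of $t_it_j$ in $q$ is twice the $Q$-inner product of two distinct vectors $\xi_{h\,\cdot}$, which is $2a^2+O(1/s)$. Finally,
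$$\frac1{s-3+|t|}=\frac1{s-3}-\frac{t_1+t_2+t_3}{(s-3)^2}+O(s^{-3}).$$
The cubic coefficient of $\psi_c$ is therefore $6a^2s^{-2}+O(s^{-3})$. ∎

*Completion of the proof.* For large $s$, all $\omega_c$ lie in an interval $[\omega,2\omega]$ with $\omega>0$. By Lemma 6 and (1), in both graphs the scaled cost of $o(z)$ exceeds that of $o(0)$ by at least $5\omega|z|-2\omega|z|$. By Lemmas 4 and 5, the orientation $o(0)$ gives the unique optimal partition.

In this partition, leaf patches have size $s-1$, satellite patches have size $s$ or $s-1$, and literal patches have size $s$ or $s-d$. The four patches of an equation $c$ have sizes
$$s-3,\ s-1,\ s-1,\ s-1\quad\text{if }b_c=0,\qquad s,\ s-2,\ s-2,\ s-2\quad\text{if }b_c=1 .$$
So the number of patches of size $s-2$ is $0$ in $G_1$ and $3|b^*|=\Omega(k)$ in $G_2$. This proves part 3 for a small absolute $\delta$.

To build the network, let the node layers output the constant 1, so that sum pooling gives the patch sizes. These are integers at most $s$, and the patch graph has degree $O(1)$. In a GIN layer with a large enough self-weight, the aggregated value at a patch determines that patch's size. Only finitely many values can occur, independently of $r$, so a fixed MLP can output the indicator of size $s-2$. The readout sums these indicators. ∎

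### A.4 Proof of Theorem 2

**Node colors identify the equations.** Run color refinement on the disjoint union of $G_1$ and $G_2$. Call a set of nodes *definable* if it is a union of stable color classes. Call a set of skeleton vertices definable if the set of their private nodes is definable.

Private nodes are recognized by their degree $s-1$, and a private node of $h$ has exactly $d_h$ shared neighbors. So the skeleton vertices of any given degree form a definable set. If a set of skeleton vertices is definable, so is its closed neighborhood: pass from its private nodes to the adjacent shared nodes, and then to the private nodes adjacent to those.

Let $V_c$ be the set of clause vertices of $c$ in both skeletons. The set $V_{c_0}$ is definable by its degree. Suppose that $V_c$ is definable. The clause vertices within distance two of $V_c$ are exactly those of $c$ and its neighboring equations. These equations have distinct labels, so each of their sets $V_{c'}$ is definable. By connectivity, every $V_c$ is definable.

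The set of switch nodes is also definable. They are the shared nodes with $2(s-d)$ neighbors among the private nodes of literals.

**A statistic computed by PatchGT.** In an arbitrary partition $\mathcal P$ of either graph, call a patch *idle* if it contains a private node of a literal and no switch node. Call it a *$c$-patch* if it contains a private node of a vertex in $V_c$. Define $\beta(\mathcal P)\in\mathbb F_2^m$ by setting $\beta_c=1$ exactly when some $c$-patch has an odd number of idle neighbors in the patch graph.

There is one PatchGT whose output determines $\beta$ for all partitions of both graphs. Only finitely many inputs occur, so each MLP can realize any desired function on its inputs. Let the node layers compute one-hot codes of the stable colors [1]. Sum pooling then gives the color counts of each patch. A first patch layer with a large self-weight recovers these counts and records whether the patch is idle and for which $c$ it is a $c$-patch. A second layer, also with a large self-weight, outputs 1 in coordinate $c$ at each $c$-patch with an odd number of idle neighbors, and 0 otherwise. Coordinate $c$ of the final sum is positive exactly when $\beta_c=1$.

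**Most equations are read correctly.** Let $\mathcal P$ be a $\delta$-admissible partition of $G(b)$. For each served $h$, choose $\mu_h$ to be the center to which its private nodes are assigned, and let $C_h$ be the patch of this center. By (F1), the number of unserved vertices satisfies $u\le200\delta k$ when $s\ge2d$.

Call a node *regular* if all $h$ whose cliques contain it are served, and it lies in $C_h$ for one of them. By (F2) and (F3), the irregular nodes consist of:

- $u$ groups of private nodes, each group lying in a single patch;
- at most $du$ shared nodes with an unserved end;
- at most $5du$ other shared nodes, which are assigned to spare centers.

Call $h$ *clean* if it is served and all nodes of $K_h\cup C_h$ are regular. In that case $C_h\subseteq K_h$. Each group or node in the list above spoils at most three vertices, so $O(u)$ vertices are not clean. Call an equation *good* if all skeleton vertices within distance two of its clause vertices are clean. All but $O(u)$ equations are good.

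If both literals of $x$ are clean, let $(x,z_x)$ be the one whose patch contains the switch node. Choose the remaining coordinates of $z$ arbitrarily. We claim that
$$\beta_c(\mathcal P)=b_c+(Mz)_c\qquad\text{for every good }c.\tag{7}$$

The $c$-patches are the four patches $C_h$ with $h=(c,\alpha)$. Fix one of them. A node adjacent to $C_h$ lies in $K_h$ or in the clique of a neighbor of $h$, so it is regular. Every patch adjacent to $C_h$ is therefore $C_i$ for a clean vertex $i$ within distance two of $h$. Such a patch is idle exactly when $i=(x,1+z_x)$ for some $x\in c$. For each of these three literals $i$, there are two cases.

- If $\alpha_x\ne z_x$, then $hi$ is a skeleton edge. Its shared node lies in $C_h$ or $C_i$ and is adjacent to the private nodes of both. So the patches are adjacent.
- If $\alpha_x=z_x$, then $h$ and $i$ are not adjacent, and their only common neighbor is $(x,z_x)$. The only node of $K_i$ with a neighbor in $K_h$ is thus the switch node of $x$, which is not in $C_i$. So the patches are not adjacent.

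The number of idle neighbors of $C_h$ therefore has parity $\sum_{x\in c}(\alpha_x+z_x)=b_c+(Mz)_c$. This proves (7).

By (7), the statistic $\beta$ is within Hamming distance $O(\delta k)$ of $\operatorname{im}M$ for every $\delta$-admissible partition of $G_1$. For $G_2$, it is within $O(\delta k)$ of $b^*+\operatorname{im}M$. By (2), these two cosets are at distance $\Omega(k)$. For a small absolute $\delta$, the two statistics can never agree. This proves part 1.

**The $k$-means++ guarantee.** The algorithm draws its first center uniformly from the nodes. It draws each later center with probability proportional to the squared distance from the centers chosen so far.

Call $h$ *seeded* once one of its private nodes has been drawn. No vertex is seeded twice. After $k$ draws, the number of unseeded vertices therefore equals the number of shared nodes drawn.

For large $s$, all squared distances between the points $p_v$ are at most 3. A private node of an unseeded vertex has squared distance at least $1/2$ from every center drawn so far. There are at most $dk/2$ shared nodes. Hence, as long as at least $\delta k/4$ vertices are unseeded, the conditional probability of drawing a shared node is at most
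$$\rho=\frac{12d}{\delta(s-d)}.$$
This bound also holds for the first draw.

If at least $\delta k/4$ vertices remain unseeded at the end, then the bound applied at every step, and at least $\delta k/4$ shared nodes were drawn. A union bound over the positions of these draws shows that this event has probability at most $2^k\rho^{\delta k/4}$. For large $s$, this is at most $2^{-k}$.

Outside this event, the scaled cost is at most $3s\delta k/4+3dk/2$, which is at most $s\delta k$ for large $s$. Lloyd iterations do not increase the cost. This proves part 2. ∎

### A.5 Proof of Theorem 3

For each graph, let $P=UU^\top$, and let $P'$ be the spectral projection for the eigenvalues in $(0,\gamma]$. By connectivity,
$$P(u,v)=P'(u,v)+\frac{\sqrt{\deg u\,\deg v}}{2|E|},\qquad\operatorname{rank}P'\le k-1 .$$
Interpolating on the union of the two spectra gives a single polynomial $p$ with $P'=p(\mathbf L)$ in both graphs.

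By symmetry, assume that $t=\operatorname{rank}P'_G\ge\operatorname{rank}P'_H$. Choose nodes $v_1,\dots,v_t$ of $G$ for which the matrix $S=(P'_G(v_i,v_j))_{i,j}$ is invertible. Let Spoiler pebble them, and let $w_1,\dots,w_t$ be Duplicator's winning replies. At least two of the $k+1$ pairs of pebbles remain free. So color refinement does not distinguish $G$ from $H$ after $v_i$ and $w_i$ are given a new color $i$. Take the stable coloring of the disjoint union, and let $\varphi$ be any color-preserving bijection from $G$ to $H$.

The normalized Laplacian of the union preserves the space of functions that are constant on color classes. This space contains the indicator of $\{v_i,w_i\}$. Applying $p(\mathbf L)$ shows that the vector
$$\zeta(u)=\begin{cases}(P'_G(u,v_i))_{i\le t},&u\in V(G),\\ (P'_H(u,w_i))_{i\le t},&u\in V(H)\end{cases}$$
depends only on the color of $u$. In particular, $(P'_H(w_i,w_j))_{i,j}=S$, so $P'_H$ also has rank $t$. In both graphs it follows that
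$$P'(u,v)=\zeta(u)^\top S^{-1}\zeta(v),$$
where the right side is zero if $t=0$. Thus $P(u,v)$ depends only on the colors of $u$ and $v$, by the same rule in both graphs. Hence $\varphi$ preserves inner products between rows, and nodes of one graph with the same color have equal rows.

Suppose that $\mathcal P$ keeps equal rows together. Each of its patches is then a union of color classes of $G$. The GIN vector of a node depends only on its color, and corresponding classes have equal sizes. So corresponding patches of $\mathcal P$ and $\varphi(\mathcal P)$ have equal pooled vectors. Two color classes are joined by an edge in $G$ exactly when they are in $H$, so the patch graphs also correspond. This proves $g(G,\mathcal P)=g(H,\varphi(\mathcal P))$.

The two embeddings differ only by $\varphi$ and an orthogonal map. Thus $\varphi$ matches their optimal partitions, and it couples the runs of $k$-means++ and Lloyd's algorithm. Breaking ties by center index keeps equal rows together.

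It remains to check that optimal partitions keep equal rows together. Let $k'=t+1$ be the number of patches, and suppose that a row $y$ occurs in two patches of an optimal partition. Both centroids are nearest to $y$. Moving one copy of $y$ to the other patch leaves the cost with respect to the old centers unchanged. By optimality, the centroid of the receiving patch does not move, so it equals $y$. By symmetry both centroids equal $y$, and the two patches can be merged at no cost. Since $U$ has rank $k'$, it has at least $k'$ distinct rows. One of the remaining $k'-1$ patches therefore contains two distinct rows, and splitting it lowers the cost. This is a contradiction. ∎

### A.6 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The upper bound is Theorem 3. The lower bound is trivial if $k<C$. Otherwise, apply Theorem 1 with $\varepsilon=\gamma$ and $r=\lfloor k/C\rfloor$. The resulting graphs have at most $k$ patches, so $W_\gamma(k)\ge r+1>k/C$. ∎

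*Proof of Proposition 1.* Take the complement of an $n$-cycle and the complement of the disjoint union of a triangle and an $(n-3)$-cycle. For $n\ge7$, both are connected and $(n-3)$-regular, so they are 1-WL-equivalent. Only the second contains three pairwise non-adjacent nodes, so 2-WL distinguishes them.

On the orthogonal complement of the all-ones vector, their adjacency eigenvalues are at most 1. Hence $\lambda_2\ge1-1/(n-3)>\gamma$ for large $n$, and each graph forms a single patch. By Theorem 3 with $k=1$, every PatchGT gives them the same output. ∎
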